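# A Short Proof of the Weak Coreset Theorem for the $F_1$ Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malaviya, Dasgupta and Chhaya showed that a stratified uniform sample preserves, up to a small relative error, the $F_1$ score of every sufficiently good classifier in a class of bounded VC dimension. Their proof rests on the sampling theorem of Li, Long and Srinivasan. We give a short proof that uses only Sauer's lemma and elementary inequalities. One identity reduces the problem to estimating averages. One exponential moment, summed over scales, then gives the required sampling bound without nets or packing numbers. The proof has explicit constants, removes a hypothesis from the theorem, and also yields the companion result for the Matthews Correlation Coefficient.

## 1 Introduction

Classifiers are often judged by the $F_1$ score or the Matthews Correlation Coefficient (MCC). Neither measure is a sum over the data points, so the usual coreset constructions do not apply directly. Malaviya, Dasgupta and Chhaya (2024), cited below as MDC, showed that sampling uniformly from each class nevertheless gives a weak coreset. Their main theorem (MDC, Theorem 5.2) is a relative error guarantee for $F_1$.

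Their proof first bounds the number of true positives from below. It then applies the theorem of Li, Long and Srinivasan (2001) to three entries of the contingency table. Finally, it bounds the sampled score from each side, with an extra assumption for each side. Most of the depth lies in the quoted theorem, which keeps a factor $\log(1/\epsilon)$ out of the sample size. We therefore simplify both the deduction and the sampling bound beneath it.

This paper contributes the following.

1. We replace the analysis of the sampled $F_1$ score by one identity. It handles both sides at once and needs neither extra assumption.
2. We prove the classical sampling bound in about a page from Sauer's lemma. The proof uses no covering or packing estimate, no maximal inequality and no concentration theorem for the supremum.
3. We recover the MCC theorem from the same bound, with a sample size that does not involve the class ratio.

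Section 2 fixes notation and Section 3 discusses earlier proofs. Section 4 contains the whole proof of the main theorem. Section 5 treats MCC, and Section 6 concludes. We do not revisit the lower bounds or the experiments of MDC.

## 2 Background

The data consist of a nonempty set $Y^+$ of positive points and a nonempty set $Y^-$ of negative points. The same symbols denote their sizes, and $n=Y^++Y^-$. A *query* is a classifier $q$ with values in $\{0,1\}$. Its contingency table has entries $tp,fp,fn,tn$. Since $tp+fn=Y^+$,

$$F_1(q)=\frac{tp}{tp+\frac12(fp+fn)}=\frac{2\,tp}{Y^++tp+fp}. \tag{1}$$

With $T=Y^+/n$ and $P=(tp+fp)/n$,

$$MCC(q)=\frac{tp/n-TP}{\sqrt{T(1-T)P(1-P)}}.$$

This is the correlation between labels and predictions, so it lies in $[-1,1]$. A tilde marks a quantity computed on a weighted sample.

**Definition 2.1 (Weak coreset).** A weighted sample is a *weak $\epsilon$-coreset* for $F_1$ on a query set $Q$ if $|\widetilde{F_1}(q)-F_1(q)|\le\epsilon F_1(q)$ for all $q\in Q$.

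*Stratified uniform sampling* draws $m_+$ independent uniform points from $Y^+$ and $m_-$ from $Y^-$. It gives them weights $Y^+/m_+$ and $Y^-/m_-$ respectively. For $m_+=m_-$, these are the weights $1$ and $Y^-/Y^+$ of MDC, up to a common factor that affects neither measure. Each class keeps its total weight, so (1) also holds on the sample, with the same $Y^+$.

Throughout, $d$ bounds the VC dimension of the query set, and

$$D=d+\ln(1/\delta).$$

We assume $0<\delta\le1/3$, since the guarantees of MDC are vacuous otherwise. In particular, $D>1$.

We quote only one result, Sauer's lemma (Sauer 1972; Shelah 1972): a class of VC dimension at most $d$ labels any $k$ points in at most $\sum_{i\le d}\binom ki$ ways. For every $s\ge1$, this number satisfies

$$\sum_{i\le d}\binom ki\le s^d(1+1/s)^k\le s^de^{k/s}. \tag{2}$$

## 3 Related Work

Ye, Chai, Lee and Chieu (2012) analysed F-measures over VC classes using the population form of (1). Their guarantee is additive and carries a logarithmic factor. Puthiya Parambath, Usunier and Grandvalet (2014) used the fact that the level sets of $F_1$ are hyperplanes to reduce its maximization to cost-sensitive classification. Our identity (6) applies their linearization to sampling error.

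The sampling bound in Theorem 4.1 is classical up to the value of the constant. Vapnik and Chervonenkis (1971) proved it with an extra logarithm, and we use their symmetrization step. The sharp form is due to Talagrand (1994), building on Dudley (1978) and the packing bound of Haussler (1995). Li, Long and Srinivasan (2001) extended it to relative errors.

The textbook proof derives a packing bound from Sauer's lemma, builds a net at each scale, and chains the nets with a maximal inequality (Vershynin 2018, Chapter 8). A concentration theorem then supplies the dependence on $\delta$. Csikós and Mustafa (2020) gave an elementary proof of the Li–Long–Srinivasan theorem for finite set systems. It passes through a weaker sampling theorem, a packing lemma and chaining. The recent extensions by Alon, Hanneke, Moran and Waknine (2026) and Zou (2026) also construct covers.

Our argument is also a form of chaining, and several of its ideas have precedents. Audibert and Bousquet (2007) and Asadi, Abbe and Verdú (2018) combined chaining with a change of measure. Zhou, Tian and Liu (2022) allowed the chain to be random, as ours is. Distinguishing functions by random coordinates goes back to Dudley (1978). Resampling a hypothesis consistent with revealed labels is the Gibbs algorithm studied by Haussler, Kearns and Schapire (1994).

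The step we have not found in earlier work is to chain these resamples and use the cancellation in (4). The probability that two vectors remain indistinguishable cancels the exponential moment of their difference. Their distance therefore never has to be bounded, and this is what removes the nets and the packing lemma.

## 4 Weak coreset for the $F_1$ score

We first prove the sampling bound.

**Theorem 4.1.** *Let $Q$ be a class of $\{0,1\}$-valued functions on a finite set $Y$, of VC dimension at most $d$. Let $x_1,\dots,x_m$ be independent uniform points of $Y$. With probability at least $1-\delta$, every $q\in Q$ satisfies*

$$\Big|\frac1m\sum_{i=1}^m q(x_i)-\frac1{|Y|}\sum_{x\in Y}q(x)\Big|\le45\sqrt{D/m}.$$

*Proof.* **Random signs.** Put $t=44\sqrt{mD}$ and draw an independent second sample $x_1',\dots,x_m'$. For fixed $q$, the sum $\sum_i q(x_i')$ has variance at most $m/4$. By Chebyshev's inequality, it lies within $\sqrt{mD}$ of its mean with probability at least $1/2$. Apply this to a query on which the first sample fails. The failure probability is then at most twice the probability that $|\sum_i(q(x_i)-q(x_i'))|>t$ for some $q$.

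Exchanging $x_i$ with $x_i'$ preserves the distribution, so we may multiply the terms of this sum by independent random signs. Hence it suffices to fix both samples, set

$$V=\big\{\pm(q(x_i)-q(x_i'))_{i\le m}:q\in Q\big\},\qquad B=\big\{\sigma\in\{\pm1\}^m:\langle\sigma,v\rangle>t\text{ for some }v\in V\big\},$$

and prove that $|B|\le\delta2^{m-1}$. Suppose otherwise. For each $\sigma\in B$, fix $v(\sigma)\in V$ with $\langle\sigma,v(\sigma)\rangle>t$.

**Resampling.** Draw independent uniform indices $i_1,i_2,\ldots$ from $\{1,\dots,m\}$. For $j\ge0$, put $k_j=\lceil(4^j-1)D\rceil\le4^jD$. Partition $B$ into *level-$j$ cells* according to the entries of $v(\cdot)$ at $i_1,\dots,i_{k_j}$. These entries are determined by a sign and the labels of at most $2k_j$ points. So (2), with $s=4^j$, shows that there are at most $2\cdot4^{jd}e^{2D}\le e^{(2j+3)D}$ cells.

Now draw $\sigma$ uniformly from $B$, independently of the indices. Let $p_j$ be the fraction of $B$ in the level-$j$ cell of $\sigma$. Given the indices, each cell contributes exactly $1$ to the mean of $1/p_j$. Thus

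$$\mathbb E[1/p_j]\le e^{(2j+3)D}. \tag{3}$$

Independently for each $j$, draw $\tau_j$ uniformly from the level-$j$ cell of $\sigma$, and put $Z_j=\langle\sigma,v(\tau_j)\rangle$. We have $\mathbb EZ_0=0$, because $\tau_0$ is independent of $\sigma$ and $B=-B$. Once every index has appeared, $v(\tau_j)=v(\sigma)$. Since $|Z_j|\le m$, it follows that $\lim_j\mathbb EZ_j>t$.

**One increment.** Fix $j$ and put $\lambda=2^j\sqrt{D/(2m)}$. Given the indices, each possible value $(a,b,b')$ of $(\sigma,\tau_j,\tau_{j+1})$ has probability $1/(|B|^3p_jp_{j+1})$. In every such triple, $b$ and $b'$ share a level-$j$ cell. Dropping all restrictions on $a$ gives

$$\mathbb E\big[p_jp_{j+1}e^{\lambda(Z_{j+1}-Z_j)}\big]\le\frac1{|B|^3}\sum_{b,b'\in B}\Pr[b,b'\text{ share a level-}j\text{ cell}]\sum_{a\in\{\pm1\}^m}e^{\lambda\langle a,\,v(b')-v(b)\rangle}.$$

Suppose $v(b)$ and $v(b')$ differ in $rm$ coordinates. The probability above is then $(1-r)^{k_j}\le e^{-rk_j}$. Each coordinate differs by at most $2$, and $\cosh y\le e^{y^2/2}$, so the inner sum is at most $2^me^{2\lambda^2rm}=2^me^{r4^jD}$. The two exponents add up to $r(4^jD-k_j)\le D$, whatever the value of $r$. Therefore

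$$\mathbb E\big[p_jp_{j+1}e^{\lambda(Z_{j+1}-Z_j)}\big]\le\frac{2^m}{|B|}e^D\le\frac2\delta e^D\le e^{3D}. \tag{4}$$

Apply Jensen's inequality, $\mathbb E\ln X\le\ln\mathbb EX$, to (4) and to (3) at levels $j$ and $j+1$. When we add the three results, the terms $\ln p_j$ and $\ln p_{j+1}$ cancel, leaving

$$\lambda\,\mathbb E[Z_{j+1}-Z_j]\le(4j+11)D.$$

Dividing by $\lambda$ and summing over $j$ gives

$$t<\lim_j\mathbb EZ_j\le\sqrt{2mD}\sum_{j\ge0}\frac{4j+11}{2^j}=30\sqrt{2mD}<t,$$

a contradiction. ∎

We can now prove the main theorem.

**Theorem 4.2.** *Let $\epsilon>0$ and $0<\gamma\le1$. Let $Q_\gamma$ be any set of queries with $F_1(q)\ge\gamma$, of VC dimension at most $d$. Put*

$$S=\left(\frac{(2-\gamma)^2}{\gamma^2\epsilon^2}+\frac1{\epsilon^2}+\Big(\frac{Y^-}{Y^+}\Big)^2\frac1{\epsilon^2}\right)\Big(d+\ln\frac1\delta\Big).$$

*With probability at least $1-2\delta$, a stratified uniform sample with at least $S/2$ points from each class satisfies*

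$$\widetilde{F_1}(q)\in(1\pm c\,\epsilon)F_1(q)\quad\text{for all }q\in Q_\gamma,\qquad\text{with }c=90.$$

*Proof.* Apply Theorem 4.1 to each class. With probability at least $1-2\delta$, all $q\in Q_\gamma$ satisfy

$$|\widetilde{tp}-tp|\le45\,Y^+\sqrt{D/m_+},\qquad|\widetilde{fp}-fp|\le45\,Y^-\sqrt{D/m_-}. \tag{5}$$

Write $F=F_1(q)$ and $\widetilde F=\widetilde{F_1}(q)$. Equation (1) says that $FY^+=(2-F)\,tp-F\,fp$. Combining this with (1) on the sample gives

$$(Y^++\widetilde{tp}+\widetilde{fp})(\widetilde F-F)=(2-F)(\widetilde{tp}-tp)-F(\widetilde{fp}-fp). \tag{6}$$

The first factor is at least $Y^+$, and $F\ge\gamma$. With $\kappa=(2-\gamma)/\gamma$ and $\rho=Y^-/Y^+$, we obtain

$$\frac{|\widetilde F-F|}{F}\le45\sqrt D\Big(\frac\kappa{\sqrt{m_+}}+\frac\rho{\sqrt{m_-}}\Big)\le90\sqrt{\frac{(\kappa^2+\rho^2)D}{S}}\le90\,\epsilon. \tag{7}$$

∎

**Comparison with the original statement.** MDC claim this guarantee for a suitable $c>1$, with the same total size $S$ and probability at least $1-3\delta$. Their queries must satisfy both $F_1(q)\ge\gamma$ and

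$$tp\ge\max\left(\frac{n(1-c\epsilon)}{2c(1-\epsilon)},\ \frac{n(1+c\epsilon)}{2c(1+\epsilon)}\right).$$

Theorem 4.2 applies to that query set in particular, and it does not use the second condition.

Their stated size omits the absolute constant from the Li–Long–Srinivasan theorem. If such a constant is allowed, we also obtain every prescribed $c\ge1$: replacing $\epsilon$ by $c\epsilon/90$ multiplies $S$ by at most $90^2$.

The equal split between the classes is not essential. The first inequality in (7) also gives $90\epsilon$ when the first two terms of $S$ are spent on $Y^+$ and the third on $Y^-$, as in their accounting.

## 5 Weak coreset for $MCC$

**Theorem 5.1.** *Let $0<\epsilon<\gamma$. Let $Q_\gamma$ be any set of queries with $tp\ge\gamma n$ and $tn\ge\gamma n$, of VC dimension at most $d$. With probability at least $1-2\delta$, a stratified uniform sample with at least $90^2D/\epsilon^2$ points from each class satisfies*

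$$|\widetilde{MCC}(q)-MCC(q)|\le2\epsilon/\gamma\quad\text{for all }q\in Q_\gamma.$$

Theorem 6.1 of MDC uses $(2+2(Y^-/Y^+)^2)D/\epsilon^2$ samples, again with an absolute constant omitted. Up to that constant, Theorem 5.1 implies it. The appendix proves both the theorem and this implication.

## 6 Conclusion

The weak coreset theorem for $F_1$ follows from Sauer's lemma, the moment bound (4) and the identity (6). The identity also explains the sample size: $(2-\gamma)/\gamma$ and $Y^-/Y^+$ bound the factors by which the sampling errors of the two classes enter the relative error. We chose the numerical constants for ease of checking and did not optimize them.

## Appendix: Weak coreset for $MCC$

*Proof of Theorem 5.1.* Write $M=MCC(q)$, $\alpha=tp/Y^+$, $\beta=fp/Y^-$ and $z=\sqrt{P(1-P)}$. Then

$$P=T\alpha+(1-T)\beta,\qquad zM=\sqrt{T(1-T)}\,(\alpha-\beta),$$

and stratified sampling leaves $T$ unchanged. The hypothesis gives $\gamma\le P\le1-\gamma$, so $\gamma/2\le z^2\le1/4$.

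On the event (5), sampling changes each of $\alpha$, $\beta$ and $P$ by at most $\eta=\epsilon/2<\gamma$. Hence $0<\widetilde P<1$, and $\widetilde M$ is defined. Moreover,

$$|\tilde z\widetilde M-zM|\le\eta,\qquad|\tilde z-z|\le\frac{|\tilde z^2-z^2|}{z}\le\frac\eta z.$$

Since $z(\widetilde M-M)=(\tilde z\widetilde M-zM)+(z-\tilde z)\widetilde M$ and $|\widetilde M|\le1$, we conclude that

$$|\widetilde M-M|\le\frac{\eta(z+1)}{z^2}\le\frac{3\eta}\gamma\le\frac{2\epsilon}\gamma.$$

∎

**The original form.** Put $\theta=\epsilon/\gamma<1$ and $G=(T(1-T)\gamma)^{-1/2}$. With its constants $C$ and $C'$ at their stated bounds, Theorem 6.1 of MDC asserts that

$$\frac{M-2\theta G}{1+\theta}\le\widetilde M\le\frac{M+2\theta G}{1-\theta}.$$

The lower endpoint lies $\theta(M+2G)/(1+\theta)$ below $M$, and the upper endpoint lies $\theta(M+2G)/(1-\theta)$ above it. If $Q_\gamma$ is nonempty, then $\gamma\le1/2$, so $M+2G\ge4\sqrt2-1>4$. Both distances therefore exceed $2\theta$, and the assertion follows from Theorem 5.1.
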